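# Nonparametric Estimation of the Evolution Law of Cracking with Random Initiation from Two Noisy Inspections per Section

Claude

*Autonomous unpublished manuscript*

*We study the evolution law of pavement cracking when each section is inspected a fixed number of times, with error. A section stays sound up to an unobserved initiation age. It then follows an unknown curve, determined by that age, which leaves zero with positive slope. If the family of curves has a Lipschitz gradient, the mean and covariance determine the law of the whole process. For estimation, we assume Hölder smoothness $\beta\ge2$, uniformly increasing and uniformly ordered curves, and an initiation density bounded below. Each of $n$ sections is inspected twice, at independent ages drawn from a known design comparable to the uniform one on a grid of mesh $1/N$. The minimax uniform rate is then $(\log n/n)^{\beta/(2\beta+6)}+N^{-\beta}$. The errors need only be conditionally centered, uncorrelated and sub-Gaussian, and knowing them to be normal does not improve the rate. No polynomial rate is possible with normal errors and either a single inspection or only late inspections, nor with two binary measurements when $1<\beta<2$.*

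**Keywords** Deconvolution; Discrete kernel; Minimax rate; Nonlinear mixed model; Pavement deterioration; Volterra equation.

## 1. Introduction

Pavement management rests on the evolution law of cracking: for each threshold $\tau$, the distribution of the age $T_\tau$ at which a section exceeds $\tau$. Senga Kiessé et al. (2014) compare three approaches to it. The survival method fits a Weibull law at each threshold and links the thresholds by *robustness*, the hypothesis that sections keep their ranks. It treats the recorded levels as exact. The mixed model allows for measurement error, but imposes logistic curves and normal random effects. The discrete kernel estimator imposes no shape, but smooths each section separately, from 70 to 134 measurements in their study.

One would like to dispense with parametric forms, allow for error, and use only a few inspections per section. This looks out of reach. Recovering a distribution of finite smoothness from observations with normal errors is a deconvolution problem, whose optimal rates are powers of $1/\log n$ (Carroll and Hall, 1988; Fan, 1991). A fixed number of replicates only reduces the error variance.

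We show that crack initiation removes this obstacle. Suppose that curves leave zero with positive slope at a random age, and that this age determines the curve, as robustness suggests. Then smooth nonlinear functions of the random effect are *linear* functionals of the curve, and linear functionals can be handled without deconvolution. Under the hypotheses stated below, two inspections identify the law of the process (Theorem 2.1). They also estimate the evolution law at a polynomial rate, which we prove optimal, although no initiation age is observed (Theorem 3.1). Three inspections distinguish the model from every other continuous process with values in $[0,1]$ (Theorem 2.2). Four identify a model with random initiation and completion ages, in which curves may cross (Theorem 2.3).

Earlier work restricts the model or pursues a different target. Degradation models with random effects are usually parametric or semiparametric (Lu and Meeker, 1993; Bhuyan and Sengupta, 2016), as are random change point models (Burger et al., 2026). Zhang et al. (2016) and Woodbridge et al. (2023) estimate a single mean curve measured from a censored or unknown origin. Sparse functional data methods estimate the mean and covariance, and use normality to obtain distributions (Yao et al., 2005; Zhou et al., 2011).

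The closest identification results we know are those of Hu and Schennach (2008), with three measurements and injectivity assumptions, and of Schennach and Hu (2013), with two measurements and independent additive errors. They give no polynomial rate for the latent distribution under normal errors.

Several ideas are borrowed. The process $1\{U\le u\}$ has orthogonal increments, so our identification argument is related to the canonical representations of Hida (1960) and Cramér (1961). Anchor words in topic models are a finite analogue (Arora et al., 2012). The moment equations of Lemma 3.1 are orthogonal in the sense of debiased estimation (Chernozhukov et al., 2018). Moment matching, used in Sec. 4, is a standard device (Lepski et al., 1999).

Section 2 sets out the model and the identification results. Section 3 gives the estimator and its optimal rate. Section 4 illustrates the role of the hypotheses, and Sec. 5 discusses what remains open.

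## 2. Model and Identification

Below, $C$ denotes constants that depend only on the fixed quantities $\beta,L,\sigma,k$, and $\|\cdot\|$ is the uniform norm. For $\beta=r+\gamma$, with $r$ an integer and $0<\gamma\le1$, the Hölder norm $\|\cdot\|_{(\beta)}$ is the maximum of the uniform norms of the derivatives of order at most $r$ and the $\gamma$-Hölder constants of those of order $r$. Thus $\beta=2$ means a Lipschitz gradient.

### 2.1. *Cracking with Random Initiation*

Ages are scaled to $[0,1]$. A section has an initiation age $U\in[0,\infty]$ with distribution function $F$. Its cracking at age $t$ is

$$X(t)=g(t,U),\tag{1}$$

where $g$ is unknown on $\Delta=\{(t,u):0\le u\le t\le1\}$ and $g(t,u)=0$ for $u\ge t$. Norms and derivatives of $g$ are taken on $\Delta$. From $n$ independent and identically distributed sections we observe ages $t_{ij}$ and measurements

$$Y_{ij}=X_i(t_{ij})+e_{ij},\qquad j=1,\dots,k.$$

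Let $\mathcal S_N=\{0,1/N,\dots,1\}$ and $\mathcal S_\infty=[0,1]$. We use the following hypotheses.

**H1.** $\|g\|_{(2)}\le L$ and $a(u):=\partial_tg(u,u)\ge1/L$.

**H2.** The ages are i.i.d. and independent of the curve. They have a known density $p$, with $1/L\le p\le L$, with respect to the uniform law on $\mathcal S_N$.

**H3.** Given the curve and the ages, the errors of a section are centered and pairwise uncorrelated, and satisfy $\mathbb E\exp\{e_{ij}^2/(4\sigma^2)\}\le2$.

The error law is unknown and may depend on the age and on the state of the section. If two ages coincide, H3 refers to two separate readings. Independent $\mathcal N(0,\sigma^2)$ errors satisfy H3.

**Example 2.1.** Let $X(t)=G\{(t-U)_+/s(U)\}$, where $G$ and $s>0$ are smooth, $G(0)=0$ and $G'(0)>0$. Then H1 holds for some $L$, whatever the law of $U$.

### 2.2. *Identification from Two Inspections*

Put $m(t)=\mathbb EX(t)$ and $M(s,t)=\mathbb E\{X(s)X(t)\}$. These are the regression functions of $Y_{i1}$ and $Y_{i1}Y_{i2}$ on the ages. Two inspections therefore determine them when $N=\infty$.

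**Lemma 2.1.** *Assume H1. Let $0<v\le1$, and let $\varphi$ have a Lipschitz derivative on $[0,v]$, with $\varphi(v)=0$. Put $S=|\varphi'(v)|+\int_0^v|\varphi''|$. There exist a number $\alpha$ and a function $w$, with $|\alpha|\le CS$ and $|w|\le C(|\varphi''|+S)$ almost everywhere, such that*

$$\alpha g(v,u)+\int_0^vw(s)g(s,u)\,ds=\varphi(u)1\{u<v\}\quad\text{for all }u\ge0.\tag{2}$$

*Proof.* Both sides vanish for $u\ge v$. Since $g(s,s)=0$, we have $\partial_ug(s,s)=-a(s)$. Taylor's formula gives, for $u\le s$,

$$g(s,u)=a(s)(s-u)+\int_u^s(r-u)\,\partial_u^2g(s,r)\,dr.$$

Take $\alpha=-\varphi'(v)/a(v)$ and $\varphi_1=\varphi-\alpha g(v,\cdot)$. Then $\varphi_1(v)=\varphi_1'(v)=0$, so $\varphi_1(u)=\int_u^v(r-u)\varphi_1''(r)\,dr$. By Fubini's theorem, (2) holds if

$$a(r)w(r)+\int_r^vw(s)\,\partial_u^2g(s,r)\,ds=\varphi_1''(r)\quad\text{a.e.}$$

This is a Volterra equation of the second kind with a bounded kernel, so its Neumann series converges in $L^\infty$. The solution satisfies $|w(r)|\le C\{|\varphi''(r)|+S+\int_r^v|w|\}$. Integrating and applying Gronwall's inequality gives $\int_0^v|w|\le CS$, and the pointwise bound follows. ∎

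**Theorem 2.1.** *Assume (1) and H1, with $F$ arbitrary. For $0<v\le1$, let $Z_v$ be the projection in $L^2$ of the constant $1$ on the closed linear span of $\{X(s):s\le v\}$. Then*

$$\mathbb EZ_v=\Pr(U<v),\qquad \mathbb E\{Z_vX(t)\}=\int_{[0,v)}g(t,u)\,dF(u).\tag{3}$$

*Two such processes with the same mean and covariance have the same law.*

*Proof.* The span consists of functions of $U$ that vanish on $\{U\ge v\}$. By Lemma 2.1 and density, it contains all square integrable functions of this kind. Hence $Z_v=1\{U<v\}$, which gives (3).

The left sides of (3) depend only on the inner products among $1$ and the $X(s)$, that is, on $m$ and $M$. They determine the law of $U$ on $[0,1)$. They also determine $g(t,\cdot)$, $F$-almost everywhere, for every rational $t$. The paths are continuous and vanish when $U\ge1$, so the law of $X$ is determined. ∎

**Remark 2.1.** Robustness alone is not enough. The curves $X(t)=Bt$, with $B>0$ random, keep their ranks, but $m$ and $M$ give only two moments of $B$.

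### 2.3. *Three and Four Inspections*

Suppose that $N=\infty$ and that the errors are conditionally independent and centered. Then $k$ inspections determine the mixed moments $\mathbb E\{X(t_1)\cdots X(t_r)\}$ of orders $r\le k$. With $k=3$, no process outside the model can imitate one inside it.

**Theorem 2.2.** *Let $X$ satisfy (1) and H1. Any process $X^*$ with continuous paths in $[0,1]$ and the same mixed moments as $X$ up to order three has the law of $X$.*

*Proof.* For rational $0<v<t\le1$, apply Lemma 2.1 to $\varphi=g(t,\cdot)-g(t,v)$ and set

$$R_{v,t}(x)=x(t)-g(t,v)-\alpha x(v)-\int_0^vw(s)x(s)\,ds.$$

Here $\alpha$ and $w$ are bounded uniformly in $(v,t)$. We have $R_{v,t}(X)=0$ if $U<v$, and $X(v)=0$ otherwise. Hence $\mathbb E\{X(v)R_{v,t}(X)^2\}=0$. This expression involves moments of order at most three, so it also vanishes for $X^*$. Therefore, almost surely and for all these $(v,t)$, $X^*(v)>0$ implies $R_{v,t}(X^*)=0$.

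Let $U^*=\inf\{s:X^*(s)>0\}$, with $\inf\emptyset=\infty$. Since $m(0)=0$ and the paths are continuous, $X^*$ vanishes up to and including $U^*$. If $U^*$ is finite, choose rationals $v\downarrow U^*$ with $X^*(v)>0$. The equations $R_{v,t}(X^*)=0$ give $X^*(t)=g(t,U^*)$ for every rational $t>U^*$. Thus $X^*$ satisfies (1), and Theorem 2.1 applies. ∎

The logistic mixed model has two random effects, a location and a scale. A nonparametric counterpart uses an initiation age and a completion age, $0\le U<V\le1$:

$$X(t)=0\ \ (t\le U),\qquad X(t)=g(t;U,V)\ \ (U\le t\le V),\qquad X(t)=1\ \ (t\ge V).\tag{4}$$

**Theorem 2.3.** *Consider the processes (4) in which $g$ takes values in $[0,1]$ and is four times continuously differentiable on $\{0\le u\le t\le v\le1,\ u<v\}$. Assume that $g(u;u,v)=0$, $g(v;u,v)=1$, and $\partial_tg>0$ at $t=u$ and $t=v$. Among these processes, the mixed moments up to order four determine the law.*

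*Proof.* Fix $0<s_0<t_0<1$ and put $\Gamma(s,t;u,v)=g(s;u,v)\{1-g(t;u,v)\}$. For $w$ continuous on $Q=[0,s_0]\times[t_0,1]$, let

$$Tw(u,v)=\int_u^{s_0}\!\int_{t_0}^vw(s,t)\,\Gamma(s,t;u,v)\,dt\,ds.$$

Since $\Gamma$ vanishes when $u=s$ and when $v=t$, differentiation gives

$$\partial_v^2\partial_u^2Tw=Aw+\mathcal Vw,\qquad A(u,v)=\partial_tg(u;u,v)\,\partial_tg(v;u,v)>0.$$

Here $\mathcal Vw$ is a sum of integrals of $w$, with continuous kernels, over $[u,s_0]\times\{v\}$, $\{u\}\times[t_0,v]$ and $[u,s_0]\times[t_0,v]$. For large $\lambda$, the operator $A^{-1}\mathcal V$ is a contraction in the norm $\sup_Q|w|e^{-\lambda(v-u)}$.

Let $\varphi$ be smooth on $Q$ and vanish near the sides $u=s_0$ and $v=t_0$. We can solve $Aw+\mathcal Vw=\partial_v^2\partial_u^2\varphi$. Integrating twice from $v=t_0$ and twice from $u=s_0$ gives $Tw=\varphi$. The closed span of the products $X(s)\{1-X(t)\}$, $(s,t)\in Q$, therefore consists of all square integrable functions of $(U,V)$ that vanish outside $\{U<s_0,V>t_0\}$.

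The projection of $1$ on this span is the indicator of that event. As in Theorem 2.1, the moments up to order four determine $\Pr(U<s_0,V>t_0)$ and $\mathbb E\{X(r);U<s_0,V>t_0\}$ for every $r$. The sets $\{u<s_0,v>t_0\}$ are closed under intersection, generate the Borel sets of $\{0\le u<v\le1\}$, and include a countable cover of it. Hence the law of $(U,V)$ is determined, and so is each $X(r)$ as a function of $(U,V)$. ∎

## 3. Nonparametric Discrete Kernel Estimation

We return to model (1). For $\beta>1$ and $L\ge4$, let $\mathcal C(\beta,L)$ be the class of pairs $(g,F)$, with $F$ restricted to $[0,1]$, that satisfy:

**H4.** $\|g\|_{(\beta)}\le L$, $\|F\|_{(\beta)}\le L$, $g\le1$ and $F(0)=0$. Each of $\partial_tg$, $-\partial_ug$ and $f=F'$ is at least $1/L$.

The condition on $\partial_ug$ is a quantitative form of robustness. For $\beta\ge2$, H4 implies H1 with a larger constant. With $T_\tau=\inf\{t:X(t)>\tau\}$, the evolution law is

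$$\Pi(t,\tau)=\Pr(T_\tau<t)=\Pr\{X(t)>\tau\},\qquad (t,\tau)\in[0,1]^2.$$

For two pairs in the class, write $\delta g=\tilde g-g$, and similarly for other quantities. Put $d=\|\delta g\|+\|\delta F\|$. Then

$$d/C\le\|\delta\Pi\|\le Cd.\tag{5}$$

Indeed, $\Pi(t,\tau)=F(q)$, where $q=\sup\{u:g(t,u)>\tau\}$, or $q=0$ if this set is empty. The upper bound follows from $|\delta q|\le L\|\delta g\|$. Conversely, $\Pi(t,0)=F(t)$. If $\tilde g(t,u)>g(t,u)=\tau$, then $\Pi(t,\tau)=F(u)$ and $\tilde\Pi(t,\tau)\ge\tilde F(u)+\delta g(t,u)/L^2$. Symmetry gives the lower bound.

### 3.1. *The Estimator*

Let $h_n=(\log n/n)^{1/(2\beta+6)}$. Let $h$ be the smallest multiple of $1/N$ that is at least $h_n$, with $h=h_n$ if $N=\infty$. Put $J=\lfloor1/h\rfloor$.

Let $\kappa$ give mass $(h-|s|)_+/(Nh^2)$ to each $s\in\mathbb Z/N$. This is a discrete triangular kernel (Kokonendji and Senga Kiessé, 2011). If $N=\infty$, let $\kappa$ have density $(h-|s|)_+/h^2$. For a curve $x$ and $1\le j,l<J$, define

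$$\bar x_j=\int x(jh+s)\,\kappa(ds),\qquad m_j=\mathbb E\bar X_j,\qquad M_{jl}=\mathbb E(\bar X_j\bar X_l).$$

With $K_j(t)=(1+1/N)(h-|t-jh|)_+/\{h^2p(t)\}$, unbiased estimators of these moments are

$$\hat m_j=\frac1n\sum_{i=1}^nK_j(t_{i1})Y_{i1},\qquad \hat M_{jl}=\frac1n\sum_{i=1}^nK_j(t_{i1})K_l(t_{i2})Y_{i1}Y_{i2}.$$

Let $(\hat g,\hat F)$ minimize

$$\max_{j,l}\big\{|m_j-\hat m_j|,\ |M_{jl}-\hat M_{jl}|\big\}\tag{6}$$

over $\mathcal C(\beta,L)$, up to $1/n$. A countable dense subset permits a measurable choice. Let $\hat\Pi$ be the corresponding evolution law. If $h>1/6$, any fixed member of the class may be used instead.

### 3.2. *Asymptotic Properties*

**3.2.1. *Stability.*** The main step is a quantitative form of Theorem 2.1.

**Lemma 3.1.** *Let $\beta\ge2$ and $0<h\le1/6$, and let $\kappa$ be any symmetric probability measure on $[-h,h]$. Suppose that two pairs in $\mathcal C(\beta,L)$ satisfy $|\delta m_j|\le\varepsilon$ and $|\delta M_{jl}|\le\varepsilon$ for $1\le j,l<J$. Then*

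$$d\le C(h^\beta+\varepsilon/h^2).$$

*Proof.* Put $D_1=\|\nabla\delta g\|+\|\delta f\|$, let $D_2$ be the Lipschitz constant of $\nabla\delta g$, and set

$$\eta=\varepsilon/h^2+hD_1+h^2D_2.$$

We prove that $d\le C\eta$ and then remove $D_1$ and $D_2$. Call $\sum_{i\ge0}|\gamma_i|$ the mass of the form $\gamma_0+\sum_{i\ge1}\gamma_i\bar x_i$. The expectation of a product of two forms differs between the two models by at most $\varepsilon$ times the product of their masses.

*Firstly, we discretize (2).* Let $v=jh$ with $1\le j<J$. Let $Ix$ interpolate linearly the values $0,\bar x_1,\dots,\bar x_j$ at the points $0,h,\dots,v$. With $\varphi,\alpha,w,S$ as in Lemma 2.1, put

$$\Lambda(x)=\alpha\bar x_j+\int_0^vw(s)\,Ix(s)\,ds.$$

This form has mass at most $CS$ and depends only on the values of $x$ on $[0,v+h]$.

The curve $x=g(\cdot,u)$ is Lipschitz, vanishes at $0$, and has a Lipschitz derivative on each side of $u$. By symmetry of $\kappa$, the difference $\bar x_i-x(ih)$ is $O(h^2)$ if $|ih-u|\ge h$, and $O(h)$ otherwise. Hence $Ix(s)-x(s)$ is $O(h^2)$ if $|s-u|\ge2h$, and $O(h)$ otherwise. Consequently

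$$\big|\Lambda\{g(\cdot,u)\}-\varphi(u)1\{u<v\}\big|\le Ch^2S+ChS\,1\{|u-v|<h\}+Ch\int_{|s-u|<2h}|w|.\tag{7}$$

*Secondly, we bound $\delta g$.* Take $v=jh$ and $t=lh$, with $4\le j<l<J$. Construct $\Lambda$ from $g$ and $\varphi=g(t,\cdot)-g(t,v)$, and define

$$R(x)=\bar x_l-g(t,v)-\Lambda(x),\qquad Z(x)=(\bar x_{j-1}-2\bar x_{j-2}+\bar x_{j-3})/h^2.$$

Let $\rho(u),z(u)$ be the values of these forms at $g(\cdot,u)$. Let $\tilde\rho(u),\tilde z(u)$ be the values of the same forms at $\tilde g(\cdot,u)$. Here $S$ and $w$ are bounded, so (7) gives

$$\sup_{[0,v]}|\rho|\le Ch,\qquad\int_0^v|\rho|\le Ch^2.\tag{8}$$

The function $b(u)=Z\{(\cdot-u)_+\}$ is a mixture of triangular probability densities, supported in $[v-4h,v]$. The function $s\mapsto g(s,u)-a(u)(s-u)_+$ has a Lipschitz derivative on all of $[0,1]$. The same decomposition applies to $\tilde g$ and $\delta g$. Thus $z=\tilde z=0$ for $u\ge v$, while for $u<v$,

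$$z=ab+O(1),\qquad\tilde z=\tilde ab+O(1),\qquad|\delta z|\le D_1b+D_2.\tag{9}$$

Comparing the two expectations of $ZR$ gives

$$\Big|\int_0^v(\tilde z\tilde\rho\tilde f-z\rho f)\Big|\le C\varepsilon/h^2.$$

The integrand equals $\tilde z\tilde f\,\delta\rho+\rho(\tilde f\,\delta z+z\,\delta f)$. By (8) and (9), the integral of the second term is $O(hD_1+h^2D_2)$. Hence

$$\Big|\int_0^v\tilde z\tilde f\,\delta\rho\Big|\le C\eta.\tag{10}$$

Let $E(u)=\sup_s|\delta g(s,u)|$. Since $R$ has bounded mass, $|\delta\rho(u)|\le CE(u)$. Now let $u\in[v-4h,v]$. Then $|\delta g(s,u)|\le5hD_1$ for $s\le v+h$, because $\delta g$ vanishes on the diagonal. It follows that $\delta\rho(u)=\delta g(t,v)+O(hD_1)$ on the support of $b$.

Insert these two facts and (9) in (10). Since $\int\tilde ab\tilde f\ge L^{-2}$, we obtain

$$|\delta g(t,v)|\le C\eta+C\int_0^vE.$$

Every point of $\Delta$ lies within $Ch$ of such a point $(t,v)$, and $E\le D_1$. Therefore $E(u)\le C\eta+C\int_0^uE$ for all $u\in[0,1]$. Gronwall's inequality yields $\|\delta g\|\le C\eta$.

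*Thirdly, we bound $\delta F$.* For $v=jh$ with $1\le j<J$, take

$$\varphi(u)=1-(u-v+h)_+^2/h^2.$$

Then $S=4/h$ and $|w|\le Ch^{-1}+Ch^{-2}1_{[v-h,v]}$. Let $W$ and $\tilde W$ be the forms $\Lambda$ constructed from $g$ and from $\tilde g$, respectively. Both have mass at most $C/h$.

Let $P,Q$ be the values of $1-W,1-\tilde W$ at $g(\cdot,u)$, and let $\tilde P,\tilde Q$ be their values at $\tilde g(\cdot,u)$. By (7), applied in each model, $P$ and $\tilde Q$ are bounded by $C$ and are $O(h)$ for $u\le v-3h$. Thus

$$\int_0^{v+h}(|P|+|\tilde Q|)\le Ch,\qquad|\tilde P-P|+|\tilde Q-Q|\le C\|\delta g\|/h.$$

Both forms vanish on curves with initiation age at least $v+h$. Hence

$$\mathbb E\{(W+\tilde W-W\tilde W)(X)\}=F(v+h)-\int_0^{v+h}PQf,$$

and likewise in the second model. The two expectations differ by at most $C\varepsilon/h^2$. Moreover,

$$\tilde P\tilde Q\tilde f-PQf=(\tilde P-P)\tilde Q\tilde f+P(\tilde Q-Q)f+P\tilde Q\,\delta f,$$

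and the integral of this expression is $O(\|\delta g\|+hD_1)$. So $|\delta F(v+h)|\le C\eta$. Passing from these points to $[0,1]$ costs $ChD_1$. We have proved that $d\le C\eta$.

*Finally, we interpolate.* For $0<r\le1$,

$$rD_1+r^2D_2\le C(d+r^\beta).\tag{11}$$

To see this, note that each point of $\Delta$ lies in a copy of $\Delta$ scaled by $r$ and contained in $\Delta$. On that copy, the Taylor polynomial of $\delta g$ at the point is bounded by $d+Cr^\beta$. Equivalence of norms on polynomials then bounds its rescaled coefficients. The same argument applies to $\delta F$. When $\beta=2$, the term in $D_2$ is covered by $D_2\le C$.

Take $r=Kh$, with $K\ge1$ a constant. Then $hD_1+h^2D_2\le(C/K)(d+K^\beta h^\beta)$. For $K$ large enough, the term in $d$ is absorbed in the left side of $d\le C\eta$, which proves the lemma. If $Kh>1$, the conclusion is immediate because $d\le2$. ∎

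**3.2.2. *Optimal Rate.*** Put

$$r_{n,N}=(\log n/n)^{\beta/(2\beta+6)}+N^{-\beta}.$$

**Theorem 3.1.** *Fix $\beta\ge2$, $L\ge4$, $\sigma>0$ and $k\ge2$, and assume H2. There exist positive constants $c_0,C,n_0$ such that the following hold for all $n\ge n_0$ and $1\le N\le\infty$.*

*(i) For every pair in $\mathcal C(\beta,L)$ and all errors satisfying H3,*

$$\mathbb E\big(\|\hat\Pi-\Pi\|+\|\hat g-g\|+\|\hat F-F\|\big)\le Cr_{n,N}.$$

*(ii) Even if the errors are known to be independent $\mathcal N(0,\sigma^2)$, every estimator $\Pi^*$ satisfies*

$$\sup_{\mathcal C(\beta,L)}\mathbb E\|\Pi^*-\Pi\|\ge c_0r_{n,N}.$$

*Proof.* (i) We may assume that $h\le1/6$, since the loss is bounded. We have $0\le K_j\le C/h$ and $\mathbb EK_j(t_{i1})=1$. By H3, the $q$th absolute moment of a summand of $\hat M_{jl}$ or $\hat m_j$ is at most $q!\,C^qh^{-2(q-1)}$, for $q\ge2$.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) shows that each estimation error exceeds $C\{x/(nh^2)\}^{1/2}+Cx/(nh^2)$ with probability at most $2e^{-x}$. By a union bound, the expectation of (6) at the true pair is at most

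$$C\{\log n/(nh^2)\}^{1/2}\le Ch^{\beta+2}.$$

The moments of $(\hat g,\hat F)$ differ from the true ones by at most twice the value of (6) at the true pair, plus $1/n$. Lemma 3.1 gives $\mathbb Ed\le Ch^\beta$. We conclude by (5) and $h\le h_n+1/N$.

(ii) Let $g_0(t,u)=(t-u)_+/2$ and $F_0(u)=u/2$ on $[0,1]$, with the remaining mass at $\infty$. Perturbations of small Hölder norm stay in the class, provided that they preserve $g(u,u)=0$ and $F(0)=0$. Fix a smooth function $\psi\ge0$, supported in $(0,1)$, with maximum $1$. Below, $c>0$ is a small constant.

If $h_n<1/N$, add $cN^{-\beta}\psi\{4N(1-t)\}\psi(4u)$ to $g_0$. This perturbation vanishes at all ages in $\mathcal S_N$, so the law of the data is unchanged. The bound follows from (5).

Suppose now that $h_n\ge1/N$, and write $h=h_n$. Choose a smooth function $\chi\ne0$, supported in $(0,1)$, with $\int\chi(u)\,du=\int u\chi(u)\,du=0$. Let $B=[1/4,1/4+h]$. Take $\lfloor1/(4h)\rfloor$ disjoint intervals $A_\ell=[s_\ell,s_\ell+h]$ in $[1/2,1]$, and put

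$$g_\ell(t,u)=g_0(t,u)+ch^\beta\,\psi\Big(\frac{t-s_\ell}h\Big)\chi\Big(\frac{u-1/4}h\Big).$$

The pairs $(g_\ell,F_0)$ belong to the class. By (5), their evolution laws are separated by a constant multiple of $h^\beta$.

Let $\Phi$ be the $\mathcal N(0,\sigma^2I_k)$ density. Given the vector $\mathbf t$ of ages, the measurements of a section have density

$$p_\ell(y)=\tfrac12\Phi(y)+\tfrac12\int_0^1\Phi\{y-g_\ell(\mathbf t,u)\}\,du\ \ge\ \tfrac12\Phi(y).$$

It equals $p_0$ unless an age lies in $A_\ell$. On $[0,1]^k$, the derivatives of $x\mapsto\Phi(y-x)$ up to order three are bounded by $\Psi(y)=Ce^{C|y|}\Phi(y)$, and $\int\Psi^2/\Phi<\infty$.

Expand $p_\ell-p_0$ to first order in the perturbation. The remainder is at most $Cc^2h^{2\beta+1}\Psi$. The linear term is a combination, with bounded coefficients, of the integrals

$$ch^\beta\int_B\chi\Big(\frac{u-1/4}h\Big)\,\partial_j\Phi\{y-g_0(\mathbf t,u)\}\,du,\qquad j\le k.$$

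The second factor of the integrand is Lipschitz in $u$, with constant $C\Psi$. If no age lies in $B$, its second derivative on $B$ is also bounded by $C\Psi$. The two vanishing moments of $\chi$ and the inequality $\beta\ge2$ therefore give

$$|p_\ell-p_0|\le Cch^\beta\big(h^3+h^2\,1\{\text{some age lies in }B\}\big)\Psi.$$

Since $h\ge1/N$, the interval $A_\ell$ contains an age with probability at most $Ch$. Both $A_\ell$ and $B$ contain one with probability at most $Ch^2$. The chi-square divergence for one section is thus at most $Cc^2h^{2\beta+6}$, and the Kullback divergence for the sample is at most $Cc^2\log n$.

For small $c$, this is less than one tenth of the logarithm of the number of alternatives. Fano's method (Tsybakov, 2009, Theorem 2.5) then bounds the minimax risk below by a constant multiple of the separation. ∎

## 4. Illustrations of the Role of the Hypotheses

The polynomial rate uses a second inspection, ages that cover the initiation period, and smoothness of order two. The next result removes each of these in turn. Let $\mathcal R_n=\inf_{\Pi^*}\sup_{\mathcal C(\beta,L)}\mathbb E\|\Pi^*-\Pi\|$.

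**Theorem 4.1.** *Let $\beta>1$ and $L\ge4$, and let the ages have any law independent of the curves. For some $c_0>0$ and all large $n$, the following hold.*

*(a) With $\mathcal N(0,\sigma^2)$ errors and $k=1$, we have $\mathcal R_n\ge c_0(\log\log n/\log n)^\beta$.*

*(b) With independent $\mathcal N(0,\sigma^2)$ errors, any fixed $k$, and all ages in $[1/2,1]$, the same bound holds. It holds even if the loss is restricted to $t\ge1/2$.*

*(c) Let $\beta<2$ and $k=2$. Given the curve and the ages, let the measurements be independent Bernoulli variables with means $X_i(t_{ij})$, so that H3 holds with $\sigma=1$. Then $\mathcal R_n\ge c_0(\log n)^{-2/(2-\beta)}$.*

*Proof.* In each case we construct two members of the class whose sample laws are at total variation distance $o(1)$. By Le Cam's two-point argument, $\mathcal R_n$ is then at least a constant multiple of the distance between their evolution laws. We keep the notation $g_0,F_0,\psi,\Phi,c$.

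*Parts (a) and (b).* Let $q=\lceil4\log n/\log\log n\rceil$. Place $q+1$ rescaled copies of $\psi$ on equal subintervals of $[1/8,1/4]$. Some nonzero linear combination of them is orthogonal to all polynomials of degree less than $q$. Scale it to a function $\xi$ with $\|\xi\|=cq^{-\beta}$. Then $\|\xi\|_{(\beta)}\le Cc$, and $\xi'$ is orthogonal to all polynomials of degree at most $q$.

For $x,x'\in[-1,1]^k$, the map $z\mapsto\Phi(\cdot-x-zx')$ is entire with values in $L^2(dy/\Phi)$. Its squared norm is $\exp(|x+zx'|^2/\sigma^2)$. Cauchy's estimate on $|z|=\sqrt r$ bounds the norm of its $r$th Taylor coefficient by $e^{Cr}r^{-r/2}$. Hence, for large $n$,

$$\Big\|\int\xi'(z)\,\Phi(\cdot-x-zx')\,dz\Big\|_{L^2(dy/\Phi)}\le C\sum_{r>q}e^{Cr}r^{-r/2}\le\frac1n.\tag{12}$$

For (a), keep $F_0$ and let $g_1(t,u)$ be the solution $\tau$ of

$$t/2-\tau+\psi(4t-3)\xi(\tau)=u/2.$$

For small $c$, the left side decreases from $t/2$ to $0$ on $[0,t/2]$, with slope close to $-1$. The implicit function theorem gives $\|g_1\|_{(\beta)}\le C$. The identity $g_1-g_0=\psi(4t-3)\,\xi(g_1)$ then gives $\|g_1-g_0\|_{(\beta)}\le Cc$. So $(g_1,F_0)$ is in the class, and $\Pi_1-\Pi_0=\psi(4t-3)\xi(\tau)$. The two laws of $X(t)$ differ by $-\psi(4t-3)\xi'(\tau)\,d\tau$. Thus (12), with $x=0$ and $x'=1$, bounds the difference of the measurement densities.

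For (b), compare $(g_0,F_0)$ with $(g_0,F_0+\xi)$. On the support of $\xi$ we have $g_0(t_j,u)=(t_j-u)/2$ for every age $t_j$. Thus (12) applies with $x=\mathbf t/2$ and $x'=-(1,\dots,1)/2$. The evolution laws differ by $\xi(u)$ at the point $(1,(1-u)/2)$.

In both cases $p_0\ge\Phi/2$, so the chi-square divergence per section is at most $2/n^2$. The separation is $cq^{-\beta}$.

*Part (c).* Put $\lambda=2\log n$, $\omega=(\lambda/c)^{1/(2-\beta)}$ and $z=\lambda+\mathrm i(\omega^2-\lambda^2)^{1/2}$. Define

$$G(s)=s-\frac{2\lambda}{\omega^2}(1-\cos\omega s),\qquad\zeta(u)=\operatorname{Re}e^{z(u-1)}.$$

The Laplace transform of $G$ at $z$ is

$$\frac{z^2-2\lambda z+\omega^2}{z^2(z^2+\omega^2)}=0.$$

Since $|G(s)|\le2s$, it follows that, for $0\le t\le1$,

$$\Big|\int_0^tG(t-u)\zeta(u)\,du\Big|\le\Big|e^{-z}\int_0^\infty G(t+s)e^{-zs}\,ds\Big|\le4e^{-\lambda}.\tag{13}$$

With $\theta=c\omega^{-\beta}$, take

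$$g=\frac{G(t-u)}2,\quad f=\frac12,\qquad\tilde g=\frac g{1+\theta\zeta(u)},\quad\tilde f=\frac{(1+\theta\zeta)^2}2.$$

Both pairs lie within $Cc$ of $(g_0,F_0)$ in Hölder norm, because $|z|=\omega$ and $\lambda\omega^{\beta-2}=\theta\omega^\beta=c$. They have exactly the same function $M$. By (13), $\|\delta m\|\le n^{-2}$. Given the ages, the four probabilities of a pair of binary measurements are affine functions of $m$ and $M$. The sample laws are therefore within $C/n$ in total variation.

Finally, $\omega/\lambda\to\infty$. So there is a point $u$ with $1/(2\lambda)\le1-u\le1/\lambda$ and $|\zeta(u)|\ge e^{-1}$. At this point $|\delta g(1,u)|\ge\theta/(C\lambda)$, which is of order $(\log n)^{-2/(2-\beta)}$. We conclude by (5). ∎

## 5. Discussion

Under H2–H4 with $\beta\ge2$, the evolution law can be estimated at a polynomial rate without a parametric form for the curves, the random effect or the errors. Two inspections per section attain the optimal rate, and a larger fixed number can improve only the constant. Discrete ages cost nothing in rate once $N\ge(n/\log n)^{1/(2\beta+6)}$. Theorem 4.1(b) also has a consequence for survey design: inspections of young sections are needed to learn the law of old ones at a polynomial rate.

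The results have limitations. Logistic curves are never zero and lie outside the model. The rate requires an initiation density bounded below and curves with no plateau during the study period, although Theorem 2.1 allows any initiation law. The estimator uses known $\beta$, $L$ and design density, and we give no efficient algorithm for minimizing (6). The smoothness threshold $\beta=2$ is proved sharp for binary measurements, and hence for the class H3 with $\sigma\ge1$, but not for normal errors alone. Theorems 2.2 and 2.3 concern identification only. A calibrated test based on three inspections, and optimal rates for model (4), remain to be found.
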